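# Global Optimal Control of Contracting Systems: The Sharp Complexity Exponent Beyond the Small-Gain Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For strongly contracting dynamics, the Method of Successive Approximations (MSA) is known to converge under a small-gain condition. We determine the cost of global optimal control when that condition fails. For regular problems whose Hamiltonian is strongly convex in the input, we show that penalizing local time averages of the control makes MSA a contraction at every gain and horizon. This yields an $\varepsilon$-optimal control for $k$ inputs and horizon $T$ from $\exp(O(k\log^2(T/\varepsilon)))$ exact forward-backward sweeps, in any norm and independently of the state dimension. For Euclidean contraction, additive inputs, quadratic input cost and gain $\gamma>1$, the count is at most
$$\exp\Big(\big(kE(\gamma)+o(1)\big)\log^2\frac T\varepsilon\Big),\qquad E(\gamma)=\frac{\sqrt{\gamma-1}}{8\arcsin(\gamma^{-1/2})}.$$
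The constant $E(\gamma)$ is optimal among all algorithms with black-box access to the model, over time-varying problems with arbitrary fixed regularity bounds and $T\ge2\log(T/\varepsilon)$. It vanishes exactly at the small-gain threshold $\gamma=1$.

## I. Introduction

A nonlinear optimal control problem can have many controls that satisfy Pontryagin's minimum principle (PMP), and local methods cannot tell which is best. Dynamic programming can, but its worst-case cost is exponential in the state dimension [1]. It is therefore natural to ask whether a stability property of the plant can make the global problem tractable.

The Method of Successive Approximations (MSA) [2] alternates between integrating the state and costate equations and minimizing the Hamiltonian. Regularized variants decrease the cost at each step and reach a global optimum under convexity assumptions [3], [4]. Smith and Bullo [5] took a different route. They observed that the time-reversed adjoint of a contracting system contracts in the dual norm, and deduced that MSA is a contraction mapping under a small-gain condition. Their work leaves open whether that condition marks a limit of the algorithm or of the problem, and what contractivity is worth once it fails.

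Several earlier results bear on these questions. Houska and Chachuat gave complete-search methods for optimal control and for optimization in Hilbert space, the latter with run-time bounds [6], [7]. In discrete time, discounting [8] and filter stability [9] lead to planning algorithms of quasi-polynomial cost, and [9] proves a matching conditional lower bound. Related covering estimates appear in the entropy theory of fading-memory systems [10]. In continuous time, however, even a short memory window contains infinitely many decision variables. We know of no earlier result that determines the complexity exponent for contracting systems uniformly in the horizon and the state dimension.

This paper makes three contributions. All assume regular data and a Hamiltonian that is strongly convex in the input. First, in §III, we introduce an *anchored* MSA and prove that it is a contraction with no restriction on gain or horizon. Second, in §IV-A, we turn it into a global algorithm whose number of sweeps is quasi-polynomial in $T/\varepsilon$ and independent of the state dimension, in any norm. Third, in §IV-B and §IV-C, we find the optimal constant in the exponent for Euclidean contraction with additive inputs and quadratic input cost. For this class, without terminal cost, the condition of [5] is the location of a complexity transition: logarithmically many sweeps suffice below it, and no polynomial number of queries suffices above it. In §V we evaluate the bounds for a neural network.

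## II. Preliminaries

### A. Contracting Dynamics over Normed Vector Spaces

Let $\|\cdot\|$ be a norm on $\mathbb R^n$, with dual norm $\|\cdot\|_\star$ and logarithmic norm $\mu(A)=\lim_{s\to0^+}(\|I+sA\|-1)/s$. We write $|\cdot|$ for the Euclidean norm. States are measured in $\|\cdot\|$, costates in $\|\cdot\|_\star$, inputs in $|\cdot|$, and linear maps in the induced norms. Logarithms are natural, and $a_+=\max\{a,0\}$.

We consider the system
$$\dot x=f(t,x,u),\qquad x(0)=x_0,\qquad u(t)\in U, \tag{1}$$
where $U\subset\mathbb R^k$ is compact, convex and contains $0$. The map $f$ is continuous, and continuously differentiable in $(x,u)$.

**Assumption 1 (Strong contractivity).** For some $c>0$, $\mu(D_xf(t,x,u))\le-c$ for all $t$, $x\in\mathbb R^n$ and $u\in U$.

### B. Optimal Control

**Problem 1 (Global optimal control).** Let $T\ge1$ and $0<\varepsilon\le1$. Let $\mathcal U$ be the set of measurable maps $[0,T]\to U$, and let
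$$J[u]=\int_0^T\phi(t,x(t),u(t))\,dt+\psi(x(T)).$$
Find $u\in\mathcal U$ that is *$\varepsilon$-optimal*, that is, $J[u]\le\inf_{\mathcal U}J+\varepsilon$.

The Hamiltonian is $H=\lambda^\top f+\phi$. The costate of a control solves
$$\dot\lambda=-H_x(t,x,\lambda,u),\qquad \lambda(T)=\psi_x(x(T)). \tag{2}$$

**Assumption 2 (Regularity).** All state and costate trajectories lie in convex sets $X$ and $\Lambda$. The sets $X,\Lambda,U$ lie in the balls of radius $\ell$ about the origin. On $[0,T]\times X\times\Lambda\times U$:

1. the maps $f,\phi,\psi$, their first derivatives in $x$ and $u$, and $D_xH_u$ are bounded by $\ell$ and are $\ell$-Lipschitz in each argument;
2. the map $u\mapsto H(t,x,\lambda,u)$ is $1$-strongly convex.

The modulus $1$ is a normalization of the cost. No convexity in $x$ is assumed. We use the standard first-variation formula: the derivative of $J$ at $u$ in the direction $v-u$, for $v\in\mathcal U$, is $\int_0^TH_u(t,x,\lambda,u)^\top(v-u)\,dt$. In particular, $J$ is Lipschitz in $L^1$, with a constant depending only on $\ell$.

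Given two controls $u,\bar u$, we write $\delta u=u-\bar u$, $\delta x=x-\bar x$, and so on. The Grönwall comparison lemma and the dual contraction theorem of [5] give the following estimates.

**Lemma 1 (Comparison of states and costates [5]).** *Under Assumptions 1–2,*
$$\|\delta x(t)\|\le\ell\int_0^te^{-c(t-s)}|\delta u|\,ds,$$
$$\|\delta\lambda(t)\|_\star\le\ell e^{-c(T-t)}\|\delta x(T)\|+(\ell+\ell^2)\int_t^Te^{-c(s-t)}\big(\|\delta x\|+|\delta u|\big)ds.$$

### C. Method of Successive Approximations

MSA maps $u$ to the pointwise minimizer of $H(t,x(t),\lambda(t),\cdot)$, where $x,\lambda$ are the state and costate of $u$. Our sharp results concern the following class.

**Assumption 3 (Additive inputs with gain $\gamma$).** The state norm is Euclidean,
$$f=f_0(t,x)+B(t)u,\qquad \phi=\tfrac12|u|^2+\phi_0(t,x),$$
and $\|B(t)\|\le b$ for some $b>0$. For all $t$ and $\lambda\in\Lambda$, the maps $x\mapsto D_xf_0^\top\lambda$ and $x\mapsto\nabla_x\phi_0$ are Lipschitz on $X$ with constants $\ell_f$ and $\ell_\phi$, where
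$$b^2(\ell_f+\ell_\phi)/c^2\le\gamma .$$

When $\psi=0$, the main theorem of [5] states that MSA has Lipschitz constant at most $\gamma(1-e^{-cT})^2$ in the supremum norm. For $\gamma<1$ it therefore solves Problem 1 in $O(1+\log(T/\varepsilon))$ iterations.

### D. Model of Computation

For upper bounds we count arithmetic operations and *sweeps*. A sweep integrates (1) and (2) for one control, evaluates its cost, and performs the strongly convex minimization in Definition 2 below. As in [5], sweeps are exact. The state dimension affects only the cost of a single sweep.

For lower bounds we count *queries* and allow unlimited computation. A query is a point $(t,x)$ or a control $u$. The answer consists of the values and derivatives of $f,\phi,\psi$, for all input values, at that point or along the whole trajectory of $u$. One query suffices to perform a sweep.

Constants $C$ may change from line to line. They never depend on $n$, the norm, $T$, $\varepsilon$, or the particular problem in the class considered.

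## III. Contractivity of the Anchored Iteration

States and costates vary slowly in time, so only the slow components of the control can make MSA diverge. We hold those components near a prescribed value. The idea is related to the finite-dimensional reduction of Amann and Zehnder [11] and to nudging by local averages in data assimilation [12]. Contractivity makes the reduction uniform in the horizon and local in time.

### A. The Anchored Operator

Fix $c'\in(0,c)$, $h_0\in(0,1]$ and $\alpha\ge1$. Divide $[0,T]$ into $N=\lceil T/h_0\rceil$ consecutive intervals $I_j$ of equal length $h\in[h_0/2,h_0]$. For a signal $v$, let $P_jv$ be its mean and $|v|_j$ its root mean square on $I_j$. Define
$$\rho=e^{-c'h},\qquad \|v\|_i=\max_j\rho^{|i-j|}|v|_j .$$
These norms satisfy
$$\|v\|_j\le\rho^{-|i-j|}\|v\|_i. \tag{3}$$
We identify $z\in(\mathbb R^k)^N$ with the step function equal to $z_j$ on $I_j$.

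**Definition 2 (Anchored MSA operator).** Let $z\in(\mathbb R^k)^N$, and let $x,\lambda$ be the state and costate of $u\in\mathcal U$. Then $\operatorname{MSA}_z(u)$ is the unique $v\in\mathcal U$ minimizing
$$\sum_{j=1}^N\Big(\int_{I_j}H(t,x(t),\lambda(t),v(t))\,dt+\frac{\alpha h}2|P_jv-z_j|^2\Big).$$

This problem decouples over the intervals. Its solution is characterized by
$$\big(H_u(t,x,\lambda,v)+\alpha(P_jv-z_j)\big)^\top(\tilde u-v(t))\ge0\quad\text{for all }\tilde u\in U\text{ and a.e. }t\in I_j. \tag{4}$$
It is thus an ordinary MSA step with one multiplier in $\mathbb R^k$ per interval.

**Theorem 3 (Contractivity of anchored MSA).** *Under Assumptions 1–2, there are $h_0$ and $\alpha$, depending only on $(c,c',\ell)$, such that for all $u,\bar u,z,\bar z$ and $i$,*
$$\|\operatorname{MSA}_z(u)-\operatorname{MSA}_{\bar z}(\bar u)\|_i\le\tfrac12\|u-\bar u\|_i+\tfrac{\sqrt\alpha}2\|z-\bar z\|_i .$$
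*Hence $\operatorname{MSA}_z$ has a unique fixed point $u_z$, and $\|u_z-u_{\bar z}\|_i\le\sqrt\alpha\,\|z-\bar z\|_i$.*

We fix these values of $h_0$ and $\alpha$ from now on.

### B. Exact Reduction

Define
$$J_z[u]=J[u]+\frac{\alpha h}2\sum_j|P_ju-z_j|^2,\qquad F(z)=\frac1h\inf_{u\in\mathcal U}J_z[u].$$

**Corollary 4 (Reduced cost).** *Under Assumptions 1–2, $hF(z)=J_z[u_z]$ and $\nabla_jF(z)=\alpha(z_j-P_ju_z)$. With $L=\alpha(1+\sqrt\alpha)$,*
$$|\nabla_jF(z)-\nabla_jF(\bar z)|\le L\|z-\bar z\|_j. \tag{5}$$
*Moreover, $F$ has a minimizer $z^*\in U^N$, and $hF(z^*)=J[u_{z^*}]=\min_{\mathcal U}J$.*

## IV. Applications to Global Optimal Control

### A. A Dimension-Free Algorithm

By (5), a computation near $I_i$ needs fewer digits of $z_j$ as $|i-j|$ grows. We list the nearly stationary arrangements of those digits, and then join them by dynamic programming.

Let $M=\lfloor\ell\rfloor+1$ and $Z=[-M,M)^k\supset U$. For $a\in Z$ and an integer $p$, set $[a]_p=2^{-p}\lfloor2^pa\rfloor$ entrywise if $p\ge1$, and $[a]_p=0$ otherwise. Then $[a]_p\in Z$, and
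$$[[a]_p]_{p'}=[a]_{\min\{p,p'\}},\qquad |a-[a]_p|\le M\sqrt k\,2^{-p}. \tag{6}$$
Write $\rho=2^{-\nu}$, so that $\nu=c'h/\log2$. For $z\in Z^N$ define
$$(R_{i,s}z)_j=[z_j]_{\beta_j^{i,s}},\qquad \beta^{i,s}_j=s-\lceil\nu|i-j|\rceil .$$
An element of $R_{i,s}(Z^N)$ is an *$(i,s)$-pattern*. Since $\nabla F(z^*)=0$, (5) and (6) show that the pattern $q=R_{i,s}z^*$ satisfies
$$|\nabla_jF(q)|\le C_1\,2^{-s}\rho^{-|i-j|}\quad\text{for all }j, \tag{7}$$
with $C_1=2LM\sqrt k$.

**Algorithm 1 (Global MSA).** *Require:* an integer depth $w\ge1$. Every value of $F$ or $\nabla_jF$ below is computed to within $4^{-w}$ by iterating the anchored operator from $u=0$.

1. For each $i$, set $\mathcal L_{i,0}=\{0\}$. For $s=1,\dots,w$, examine the $(i,s)$-patterns $q$ with $R_{i,s-1}q\in\mathcal L_{i,s-1}$. Put $q$ in $\mathcal L_{i,s}$ if its computed gradient satisfies (7) with $C_1+1$ in place of $C_1$.
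2. Call a sequence $q^i\in\mathcal L_{i,w}$, $i=1,\dots,N$, *consistent* if $R_{i,w}q^{i-1}=R_{i-1,w}q^i$ for all $i\ge2$. Denote this common value by $o^i$. By dynamic programming, find a consistent sequence minimizing the computed value of
$$\Phi=\sum_{i=1}^NF(q^i)-\sum_{i=2}^NF(o^i).$$
3. Set $z_j=q^j_j$. Return an iterate of $\operatorname{MSA}_z$ whose cost is within $4^{-w}$ of $J[u_z]$.

Let $\mathcal S_{i,s}$ be the set of $(i,s)$-patterns satisfying (7) with $C_1+2$ in place of $C_1$. Then $\mathcal L_{i,s}\subset\mathcal S_{i,s}$.

**Lemma 5 (Accuracy and work).** *Under Assumptions 1–2, Algorithm 1 returns a $CTw4^{-w}$-optimal control. It uses at most $N^Ce^{Cw}\max_{i,\,s\le w}|\mathcal S_{i,s}|$ sweeps and arithmetic operations.*

Counting all patterns, stationary or not, already gives a bound in every norm.

**Theorem 6 (Quasi-polynomial complexity).** *Under Assumptions 1–2, Algorithm 1 with a suitable depth solves Problem 1 using at most*
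$$C\exp\big(C_0k\log^2(T/\varepsilon)\big)$$
*sweeps and arithmetic operations. Here $C_0$ depends only on $(c,\ell)$, and $C$ only on $(c,\ell,k)$.*

### B. Bounds on Nonconvex Directions

The gradient test discards most patterns. The number that survive is governed by the number of directions in which the second variation of $J$ can be negative. For $\gamma>1$ define
$$\tau(\gamma)=\int_{\gamma/2}^\infty\frac{dp}{p^2-2p+\gamma}=\frac{2\arcsin(\gamma^{-1/2})}{\sqrt{\gamma-1}},\qquad E(\gamma)=\frac1{4\tau(\gamma)}. \tag{8}$$
Set $E(\gamma)=0$ for $\gamma\le1$, which makes $E$ continuous.

**Lemma 7 (Dimension-free index bound).** *Let $A(t)\in\mathbb R^{n\times n}$ and $B(t)\in\mathbb R^{n\times k}$ be continuous on $[0,S]$, with $A+A^\top\preceq-2cI$ and $\|B\|\le b$. Let $G$ be the map $v\mapsto x$ between $L^2$ spaces defined by $\dot x=Ax+Bv$, $x(0)=0$. For every $\gamma>1$, at most $kcS/\tau(\gamma)$ eigenvalues of $G^*G$ exceed $b^2/(\gamma c^2)$.*

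Conjugate times of time-invariant linear-quadratic problems are studied in [13]. Lemma 7 allows arbitrary time variation and does not involve $n$. We convert it into a count of patterns by covering one scale at a time, in the spirit of Collet and Eckmann's entropy estimates for extended systems [14].

**Lemma 8 (Number of stationary patterns).** *Under Assumptions 1–3, for every $\gamma'>\max\{\gamma,1\}$,*
$$\log|\mathcal S_{i,s}|\le\Big(\frac{kc}{c'\tau(\gamma')}+o(1)\Big)(s\log2)^2\qquad\text{as }s\to\infty,$$
*uniformly in $i$, $n$, $T$ and the problem.*

### C. The Sharp Exponent

**Theorem 9 (Complexity of global optimal control).** *Fix $k\ge1$, $\gamma>0$ and $\eta>0$.*

*(i) For all $c,b,\ell$ there is a constant $C$ such that Algorithm 1, with suitable $c'$ and $w$, solves every instance of Problem 1 satisfying Assumptions 1–3 using at most*
$$C\exp\big((kE(\gamma)+\eta)\log^2(T/\varepsilon)\big)$$
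*sweeps and arithmetic operations.*

*(ii) Let $\gamma>1$ and normalize $c=b=1$. There is $\ell=\ell(k,\gamma,\eta)$ such that the following holds whenever $T/\varepsilon$ is sufficiently large and $T\ge2\log(T/\varepsilon)$. Any algorithm, possibly randomized, that solves each instance satisfying Assumptions 1–3 with probability at least $1/2$ needs at least*
$$\exp\big((kE(\gamma)-\eta)\log^2(T/\varepsilon)\big)$$
*queries in the worst case. This holds even for $\psi=0$ and known linear dynamics $\dot x=-x+B(t)u$.*

The constant has a simple interpretation. Errors in the cost are quadratic near an optimum, so the relevant resolution is $r\approx\sqrt{\varepsilon/T}$. There are up to $kc/\tau(\gamma)$ nonconvex directions per unit time. A direction at time offset $t$, past or future, matters at resolution $re^{c|t|}$. The logarithm of the number of possibilities is therefore
$$\frac{kc}{\tau(\gamma)}\int_{\mathbb R}\Big(\log\frac1r-c|t|\Big)_+dt\approx kE(\gamma)\log^2\frac T\varepsilon .$$
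The exponent behaves like $\sqrt{\gamma-1}/(4\pi)$ just above the threshold and like $\gamma/8$ for large gain.

Sharpness here means that no smaller constant is valid for every regularity bound $\ell$. The hard instances are time-varying, and their state dimension grows with $T$. We do not claim that $E(\gamma)$ is attained for each fixed $\ell$ or by time-invariant problems.

## V. Example

Consider a recurrent network with any number $n$ of neurons,
$$\dot x=-x+A\tanh(x)+Bu,\qquad x(0)=0,$$
where $\|A\|\le\frac12$ and $\|B\|\le1$ in the spectral norm, and $U$ is the unit ball. Take $\phi=\frac12|u|^2+a^\top x$ and $\psi=0$.

### A. Examining the Assumptions

*Assumption 1.* The Jacobian is $-I+A\operatorname{diag}(\tanh'(x))$, so we may take $c=\frac12$.

*Assumption 2.* Contractivity of the system and its adjoint gives $|x|\le2$ and $|\lambda|\le2|a|$. On these balls the regularity bounds hold with $\ell$ depending only on $|a|$.

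*Assumption 3.* We have $\ell_\phi=0$. Since $\max|\tanh''|=4/(3\sqrt3)$ and $|A^\top\lambda|\le|a|$, we may take $\ell_f=4|a|/(3\sqrt3)$. Thus $\gamma=16|a|/(3\sqrt3)$.

### B. Complexity Guarantees

The criterion of [5] gives a convergence rate uniform in $T$ when $|a|<3\sqrt3/16\approx0.325$. Theorem 9(i) applies for every $a$. At twice that threshold, $\gamma=2$ and $E=1/(2\pi)$. A single-input network of any size can then be globally optimized with
$$(T/\varepsilon)^{(1/(2\pi)+o(1))\log(T/\varepsilon)}$$
sweeps. At four times the threshold, the constant is $3\sqrt3/(4\pi)\approx0.41$. These are asymptotic statements, and the lower-order terms in our proof are large.

## VI. Conclusions

For regular problems with a Hamiltonian strongly convex in the input, contractivity removes the state dimension from the number of sweeps needed for global optimal control. No small-gain condition is required. For Euclidean contraction with additive inputs and quadratic input cost, we found the optimal exponent, and it becomes positive exactly where the horizon-uniform guarantee of [5] ends.

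The optimal constant remains open for non-Euclidean norms, for state-dependent input matrices, and for time-invariant problems. It would also be useful to analyze discretized sweeps and to reduce the lower-order terms.

## Appendix: Proofs

### A. Proof of Theorem 3

In this proof, $C$ depends only on $(c,c',\ell)$, and not on $h$ or $\alpha$. Write $y=(x,\lambda)$, with norm $\|x\|+\|\lambda\|_\star$. Fix $j$ and put $D=\|\delta u\|_j$.

For any signal $g$ and $t\in I_j$,
$$\int_0^Te^{-c|t-s|}|g(s)|\,ds\le e^c\sum_{j'}he^{-(c-c')h|j-j'|}\|g\|_j\le C\|g\|_j .$$
By Lemma 1, $\|\delta x\|\le C\|\delta u\|_{j'}$ on each $I_{j'}$. By (3), this is at most $C\rho^{-|j-j'|}D$. The costate estimate in Lemma 1 then gives $\|\delta y\|\le CD$ on $I_j$. Equations (1)–(2) give $\|\delta\dot y\|\le C(\|\delta y\|+|\delta u|)$, so the oscillation of $\delta y$ on $I_j$ is at most $ChD$.

Let $v=\operatorname{MSA}_z(u)$ and $\bar v=\operatorname{MSA}_{\bar z}(\bar u)$. The trajectories $y,\bar y$ are $C$-Lipschitz in time. The multiplier in (4) is constant on $I_j$. Comparing (4) at two times and using strong convexity therefore shows that $\bar v$ has a $C$-Lipschitz representative on $I_j$. Consequently,
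$$e(t):=H_u(t,y,\bar v)-H_u(t,\bar y,\bar v)=\Big(\int_0^1D_yH_u(t,\bar y+s\,\delta y,\bar v)\,ds\Big)\delta y(t),$$
where the matrix in parentheses is bounded by $C$ and $C$-Lipschitz on $I_j$. Hence $|e|\le CD$ and $|e-P_je|\le ChD$ on $I_j$.

Test (4) for $v$ with $\tilde u=\bar v(t)$, and for $\bar v$ with $\tilde u=v(t)$. Add the two inequalities and average over $I_j$. With $p=P_j\delta v$, strong convexity gives
$$|\delta v|_j^2+\alpha|p|^2\le-P_j(e^\top\delta v)+\alpha\,\delta z_j^\top p\le\big(CD+\alpha|\delta z_j|\big)|p|+ChD\,|\delta v|_j .$$
Since $a|p|-\alpha|p|^2\le a^2/(4\alpha)$ for every $a$, we obtain
$$|\delta v|_j\le C\big(h+\alpha^{-1/2}\big)\|\delta u\|_j+\tfrac{\sqrt\alpha}2|\delta z_j| .$$
Choose $h_0$ and $\alpha$ so that $C(h_0+\alpha^{-1/2})\le\frac12$. Multiplying by $\rho^{|i-j|}$ and using (3) proves the stated inequality.

The set $\mathcal U$ is closed in $L^2$, so the Banach fixed point theorem gives $u_z$. The last claim follows by taking $u=u_z$ and $\bar u=u_{\bar z}$. ∎

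### B. Proof of Corollary 4

The functional $J_z$ is continuous and bounded below on the complete metric space $\mathcal U\subset L^2$. By Ekeland's variational principle [15], for each $\theta>0$ there is $u\in\mathcal U$ with
$$J_z[u]\le\inf J_z+\theta,\qquad J_z[u']\ge J_z[u]-\theta\|u'-u\|_{L^2}\quad\text{for all }u'\in\mathcal U.$$
Let $v=\operatorname{MSA}_z(u)$. Differentiating along the segment from $u$ to $v$ gives
$$\sum_j\int_{I_j}\big(H_u(t,x,\lambda,u)+\alpha(P_ju-z_j)\big)^\top(v-u)\,dt\ge-\theta\|v-u\|_{L^2}.$$
Add the integral of (4) with $\tilde u=u(t)$. Strong convexity yields $\|v-u\|_{L^2}\le\theta$. Theorem 3 gives $\|u-u_z\|_1\le2\|u-v\|_1$, so $u\to u_z$ as $\theta\to0$. Thus $u_z$ minimizes $J_z$.

It follows that
$$J_{\bar z}[u_{\bar z}]-J_z[u_{\bar z}]\le h\big(F(\bar z)-F(z)\big)\le J_{\bar z}[u_z]-J_z[u_z].$$
Since $z\mapsto u_z$ is continuous, $F$ is differentiable with the stated gradient. Theorem 3 then gives (5).

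As $J$ and $U$ are bounded, $F$ is coercive and has a minimizer $z^*$. Stationarity gives $z_j^*=P_ju_{z^*}\in U$. Finally, for every $u\in\mathcal U$,
$$J[u_{z^*}]\le hF(z^*)\le hF\big((P_ju)_j\big)\le J[u].\qquad∎$$

### C. Proof of Lemma 5

From here on, constants may also depend on $k$. Write $R_i=R_{i,w}$.

*Consistent sequences.* By (6), the sequence $(R_iz)_i$ satisfies the consistency equations for every $z\in Z^N$. Conversely, let $(q^i)$ be consistent and put $z_j=q_j^j$. The level $\beta_j^{i,w}$ is nonincreasing in $|i-j|$, so consistency says that $q_j^i$ is the rounding of the $j$th entry of the neighboring pattern closer to $j$. Induction on $|i-j|$ gives $q^i=R_iz$.

By (7) and induction on $s$, $R_{i,s}z^*\in\mathcal L_{i,s}$. Hence $(R_iz^*)_i$ is among the sequences considered in Step 2.

*Accuracy of $\Phi$.* We claim that for any $z\in Z^N$, the sequence $q^i=R_iz$ satisfies
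$$|\Phi-F([z]_w)|\le CNw4^{-w}. \tag{9}$$
Let $z^i$ have entries $[z_j]_w$ for $j\le i$ and $q_j^i$ for $j>i$. Then $z^1=q^1$ and $z^N=[z]_w$. For $i\ge2$ put $d=q^i-o^i$ and $e=z^i-q^i$, so that
$$q^i=o^i+d,\qquad z^{i-1}=o^i+e,\qquad z^i=o^i+d+e .$$
The vector $d$ is supported on at most $Cw$ indices $j\ge i$, and $e$ is supported on $j<i$. By (6), both have $j$th entry of size at most $C2^{-w}\rho^{-|i-j|}$. In particular, $\|e\|_j\le C2^{-w}\rho^{j-i}$ for $j\ge i$.

Integrating (5) along $d$, the weights cancel:
$$\big|F(z^i)-F(z^{i-1})-F(q^i)+F(o^i)\big|\le L\sum_{j\ge i}\|e\|_j|d_j|\le Cw4^{-w}.$$
Summing over $i$ proves (9).

*Accuracy of the output.* Since $\nabla F(z^*)=0$, (5) gives $F([z^*]_w)\le F(z^*)+CN4^{-w}$. Evaluation errors change $\Phi$ by at most $2N4^{-w}$. Applying (9) to $z^*$ and to the vector $z=[z]_w$ of Step 3 gives
$$F(z)\le F(z^*)+CNw4^{-w}.$$
Since $J[u_z]\le hF(z)$ and $hN=T$, the accuracy claim follows.

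*Work.* By Theorem 3 and the Lipschitz continuity of $J_z$, each evaluation takes $O(w+\log N)$ sweeps. A pattern has at most $Cw$ coordinates of positive level, so it has at most $e^{Cw}$ refinements in Step 1. There are $Nw$ lists to construct.

In Step 2, sort the patterns of two consecutive lists by their overlap $o^i$, and keep the best partial sum for each overlap. This costs time linear in the list sizes, up to a factor polynomial in $w$ and $N$. ∎

### D. Proof of Theorem 6

Take $c'=c/2$, and let $w$ be the least positive integer with $CTw4^{-w}\le\varepsilon$, where $C$ is the accuracy constant of Lemma 5. Then
$$w\log2=\big(\tfrac12+o(1)\big)\log(T/\varepsilon),\qquad N\le CT/\varepsilon. \tag{10}$$
Since $\sum_j(\beta_j^{i,s})_+\le s^2/\nu+s$, the logarithm of the number of all $(i,s)$-patterns is at most
$$\frac{k(s\log2)^2}{c'h}+Cs .$$
Here $h\ge h_0/2$, and $h_0$ depends only on $(c,\ell)$. Lemma 5 completes the proof. ∎

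### E. Proof of Lemma 7

Rescaling time and state, assume $c=b=1$. Fix $\bar p>\gamma/2$. Solve the Riccati equation
$$-\dot Q=A^\top Q+QA+\gamma I+QBB^\top Q,\qquad Q(S)=0,$$
backward in time, with the following resets. Whenever an eigenvalue of $Q$ reaches $\bar p$, with unit eigenvector $e$, subtract $\bar p\,ee^\top$ from $Q$ and record the pair $(t,e)$. For a multiple eigenvalue, do this for an orthonormal basis of its eigenspace. Both the backward flow and the resets preserve positive semidefiniteness, so $0\preceq Q\preceq\bar pI$.

*Counting resets.* Let $\theta$ be continuous and supported in $[\gamma/2,\bar p]$, with $0\le\theta(p)\le(p^2-2p+\gamma)^{-1}$. Put $\Theta(p)=\int_0^p\theta$ and $V=\operatorname{tr}\Theta(Q)$.

Let $(p_i,e_i)$ be orthonormal eigenpairs of $Q$, and let $\sigma_i=|B^\top e_i|^2$. Then $\sigma_i\le1$ and $\sum_i\sigma_i=\operatorname{tr}B^\top B\le k$. Between resets,
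$$-\dot V=-\operatorname{tr}\big(\theta(Q)\dot Q\big)\le\sum_i\theta(p_i)\big(\gamma-2p_i+\sigma_ip_i^2\big)\le\sum_i\sigma_i\,\theta(p_i)\big(\gamma-2p_i+p_i^2\big)\le k .$$
The second inequality holds because $\gamma-2p_i\le0$ on the support of $\theta$.

The function $V$ starts at zero, stays nonnegative, and drops by $\Theta(\bar p)$ at each reset. There are therefore at most $kS/\Theta(\bar p)$ resets. In particular, the construction reaches $t=0$.

*Positivity on a subspace.* Consider the inputs $v$ whose trajectory $x=Gv$ satisfies $e^\top x(t)=0$ for every recorded pair. They form a subspace of codimension at most $kS/\Theta(\bar p)$. For such an input, $x^\top Qx$ is continuous and vanishes at both endpoints. Between resets,
$$\frac d{dt}\big(x^\top Qx\big)=|v|^2-\gamma|x|^2-|v-B^\top Qx|^2 .$$
Integration gives $\gamma\|Gv\|_{L^2}^2\le\|v\|_{L^2}^2$ on this subspace.

By the min-max principle, at most $kS/\Theta(\bar p)$ eigenvalues of $G^*G$ exceed $1/\gamma$. By (8), we can choose $\bar p$ and $\theta$ to make $\Theta(\bar p)$ arbitrarily close to $\tau(\gamma)$. ∎

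### F. Proof of Lemma 8

Fix $i,s$ and write $\beta_j=\beta_j^{i,s}$. Fix an integer $m\ge1$ and put $K=2^m$. Constants $C$ may depend on $b,\gamma,\gamma'$, but not on $m$. Constants $C_m$ may also depend on $m$.

Say that $q,\bar q\in\mathcal S_{i,s}$ are in the same *$p$-class* if $[q]_p=[\bar q]_p$. There is one $0$-class, and the $p$-classes are singletons for $p\ge s$. For $p=0,m,2m,\dots$, we bound the number of $(p+m)$-classes within one $p$-class.

Put $r=2^{-p}$ and $W=\{j:\beta_j\ge p+2m\}$, which is a set of consecutive indices. Coordinates with $\beta_j\le p$ are constant in the class. At most $C_m$ other coordinates lie outside $W$. Each $[q_j]_{p+m}$ takes at most $(2MK)^k$ values in the class. The number of subclasses is therefore always at most $C_m^{s+1}$, and it is at most $C_m$ if $|W|<K^2$.

It remains to treat the case $p\ge2m$ and $|W|\ge K^2$. Set
$$I=\bigcup_{j\in W}I_j,\qquad \Delta=|W|r^2/K^2 .$$
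In this case $r^2\le\Delta$ and $|W|r^3\le\Delta$. All $L^2$ norms below are taken over $I$.

*Step 1: an energy inequality.* Let $q,\bar q$ be in the class, with $u=u_q$ and $\bar u=u_{\bar q}$. By (6), $|q_j-\bar q_j|\le Cr$ for all $j$. Theorem 3 and Lemma 1 give $|\delta u|_j\le Cr$ for all $j$, and $|\delta x|+|\delta\lambda|\le Cr$ on $[0,T]$.

Let $g=\nabla F(q)-\nabla F(\bar q)$. By the definition of $\mathcal S_{i,s}$, $|g_j|\le Cr/K^2$ for $j\in W$. Adding the inequalities (4) at the two fixed points gives
$$|\delta u|^2+\delta\lambda^\top B\,\delta u\le g^\top\delta u .$$
With $\ell_H=\gamma c^2/b^2$, equations (1)–(2) and Assumption 3 give
$$\begin{aligned}\frac d{dt}\big(\delta\lambda^\top\delta x\big)&=\delta\lambda^\top B\,\delta u+\delta\lambda^\top\big(f_0(t,x)-f_0(t,\bar x)-D_xf_0(t,x)\delta x\big)\\&\qquad-\delta x^\top\big(H_x(t,x,\bar\lambda)-H_x(t,\bar x,\bar\lambda)\big)\\&\le\delta\lambda^\top B\,\delta u+Cr^3+\ell_H|\delta x|^2 .\end{aligned}$$
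Combine these inequalities and integrate over $I$. The boundary terms are at most $Cr^2$, and $\int_Ig^\top\delta u\le C\Delta$. Hence
$$\|\delta u\|_{L^2}^2\le\ell_H\|\delta x\|_{L^2}^2+C\Delta. \tag{11}$$

*Step 2: linearization.* Fix one pattern $q^\circ$ in the class, and let $x^\circ$ be the state of $u_{q^\circ}$. Let $G$ be the operator of Lemma 7 on $I$, with $A(t)=D_xf_0(t,x^\circ(t))$.

All states in the class are within $Cr$ of $x^\circ$, so $\delta\dot x=A\,\delta x+B\,\delta u+O(r^2)$. Contractivity gives
$$|\delta x(t)-(G\delta u)(t)|\le Cre^{-c(t-\min I)}+Cr^2 .$$
Since $|\delta x|\le Cr$, it follows that $\|\delta x\|_{L^2}^2\le\|G\delta u\|_{L^2}^2+C\Delta$.

Let $\Pi$ be the spectral projection of $G^*G$ onto the eigenvalues above $b^2/(\gamma'c^2)$. By Lemma 7, its rank $d$ is at most $kch|W|/\tau(\gamma')$. Young's convolution inequality gives $\|G\|\le b/c$, so (11) implies
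$$\|\delta u\|_{L^2}^2\le\gamma\|\Pi\delta u\|_{L^2}^2+\frac\gamma{\gamma'}\|\delta u\|_{L^2}^2+C\Delta .$$
Now $\gamma<\gamma'$, and $q_j-\bar q_j=P_j\delta u+g_j/\alpha$ by Corollary 4. Therefore
$$\sum_{j\in W}|q_j-\bar q_j|^2\le C\big(\|\Pi\delta u\|_{L^2}^2+\Delta\big). \tag{12}$$

*Step 3: covering.* As $q$ ranges over the class, the vectors $\Pi(u_q-u_{q^\circ})$ lie in a $d$-dimensional ball of radius $Cr\sqrt{|W|}=CK\sqrt\Delta$. Cover it by $(CK)^d$ balls of radius $\sqrt\Delta$.

By (12), the vectors $(q_j)_{j\in W}$ associated with one small ball lie in a Euclidean ball of radius $C\sqrt{|W|}\,r/K$ in $\mathbb R^{k|W|}$. That ball meets at most $C^{|W|}$ grid cubes of side $r/K$. Indeed, those cubes lie in a concentric ball whose radius is larger by $\sqrt{k|W|}\,r/K$, and the unit ball of $\mathbb R^{D}$ has volume at most $(2\pi e/D)^{D/2}$.

The number of subclasses is thus at most
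$$C_m\,C^{|W|}\,K^{kch|W|/\tau(\gamma')}.$$

*Step 4: summation.* We have $|W|\le2(s-p-2m)_+/\nu+1$. The sum of $|W|$ over the multiples $p<s$ of $m$ is therefore at most $s^2/(m\nu)+s$. Multiply the bounds over all these $p$, using $C_m^{s+1}$ for $p=0$ and $p=m$. Since $h/\nu=(\log2)/c'$, we obtain
$$\log|\mathcal S_{i,s}|\le\Big(\frac{kc}{c'\tau(\gamma')}+\frac Cm\Big)(s\log2)^2+C_m(s+1).$$
Let $s\to\infty$, and then $m\to\infty$. ∎

### G. Proof of Theorem 9(i)

Choose $c'<c$ and $\gamma'>\max\{\gamma,1\}$ so that
$$\frac{kc}{4c'\tau(\gamma')}<kE(\gamma)+\eta .$$
For this $c'$, choose $w$ by the rule in the proof of Theorem 6. The result follows from Lemma 5, Lemma 8 and (10). ∎

### H. Proof of Theorem 9(ii)

We construct a quadratic problem with many optimal trajectories and hide a small reward on one of them. Hiding a bump is a classical lower-bound device [16]. The additional point here is to make the present state distinguish both past and future choices.

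Choose $1<\gamma_0<\gamma_1<\gamma$ and $\sigma>\tau(\gamma_0)$ with $k/(4\sigma)>kE(\gamma)-\eta$. Choose $D\ge1$ with $(1-e^{-2D})/\gamma_0\ge1/\gamma_1$. Constants in this proof depend only on $(k,\gamma,\eta)$. Set
$$m=\Big\lceil\frac{\log(T/\varepsilon)}{2\sigma}\Big\rceil,\qquad T_0=2m\sigma+2+D,\qquad n_0=\lfloor T/T_0\rfloor .$$
For large $T/\varepsilon$ we have $T_0\le T$, and so $n_0\ge T/(2T_0)$.

*Step 1: dynamics.* Place $n_0$ consecutive cells of length $T_0$ in $[0,T]$. Each cell consists, in order, of:

- $m$ main intervals of length $\sigma$;
- an interval $[t_0-1,t_0]$, divided into $2m$ equal slots;
- a reward interval $[t_0,t_0+1]$;
- $m$ further main intervals of length $\sigma$;
- an idle interval of length $D$.

For $j=1,\dots,2m$, define $b_j:[0,T]\to[0,1]$ as follows. On the $j$th main interval it is a symmetric trapezoid, equal to $1$ on a plateau of length $\tau(\gamma_0)$. On the $j$th slot it is a triangle with slopes $\pm1$. It vanishes elsewhere.

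Give each cell its own states $x_j\in\mathbb R^k$, with
$$\dot x_j=-x_j+b_j(t)u,\qquad x_j(0)=0,$$
and let $U$ be the unit ball. At any time at most one $b_j$ is nonzero. Hence $\|B(t)\|\le1$, and $B$ is $C$-Lipschitz.

*Step 2: a degenerate quadratic cost.* Let $G_j$ be the scalar input-to-state map for $b_j$. The kernel of $G_j^*G_j$ is
$$\tfrac12b_j(s)b_j(s')\big(e^{-|s-s'|}-e^{s+s'-2T}\big).$$
Because of the idle interval, it lies between $1-e^{-2D}$ and $1$ times $\frac12b_j(s)b_j(s')e^{-|s-s'|}$.

Put $\omega=\sqrt{\gamma_0-1}$. By (8), $\omega\tan(\omega\tau(\gamma_0)/2)=1$. Direct integration then shows that $\cos(\omega s)$ is an eigenfunction of the kernel $\frac12e^{-|s-s'|}$ on $|s|\le\tau(\gamma_0)/2$, with eigenvalue $1/\gamma_0$. Using it as a test function on the plateau, and noting $\|G_j\|\le1$, we find
$$a_j:=\|G_j\|^{-2}\in[1,\gamma_1].$$

Define, with the sum taken over the states of all cells,
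$$J^0[u]=\frac12\int_0^T\Big(|u|^2-\sum_ja_j|x_j|^2\Big)dt .$$
Each $x_j$ depends only on the input where $b_j>0$, and these sets are disjoint. Hence $J^0\ge0$.

The kernel is nonnegative, so $G_j^*G_j$ has a nonnegative top eigenfunction $v_j$ of unit $L^2$ norm. From $v_j=a_jG_j^*G_jv_j$ and the Cauchy–Schwarz inequality, $v_j\le\gamma b_j/2$. Every control
$$u=\sum_jv_j\zeta_j,\qquad \zeta_j\in\mathbb R^k,\quad|\zeta_j|\le1/\gamma, \tag{13}$$
is therefore admissible and has $J^0[u]=0$.

*Step 3: states reached at zero cost.* Since $1=\int v_j^2\le\frac\gamma2\int b_jv_j$, we have $\int b_jv_j\ge2/\gamma$. The integral of $b_j^2$ over the slot is $1/(96m^3)$. For large $m$, the main interval therefore contributes at least $1/\gamma$ to $\int b_jv_j$.

Let $d_j$ be the largest distance from $t_0$ to a point of the $j$th main interval. The eigenvalue equation gives $v_j\ge C^{-1}e^{-d_j}b_j$ on the slot, whether the main interval comes before or after $t_0$. Integrating over the slot,
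$$(G_jv_j)(t_0)\ge e^{-d_j}/(Cm^3).$$
Thus the controls (13) can steer the state of every cell, at that cell's time $t_0$, to any prescribed point of the box
$$\prod_{j=1}^{2m}\big[0,\;e^{-d_j}/(Cm^3)\big]^k .$$

Put $\kappa=(\gamma-\gamma_1)/90$ and $r=\sqrt{2\varepsilon/(\kappa n_0)}$. Then $\log(1/r)\ge m\sigma-C\log m$. Let $\mathcal Y$ be the set of points of the box that lie in $3r\mathbb Z^{2mk}$. The distances $d_j$ take each of the values $1+\sigma,\dots,1+m\sigma$ twice. Hence
$$\log|\mathcal Y|\ge2k\sum_{i=1}^m\big(m\sigma-i\sigma-C\log m\big)=\Big(\frac k{4\sigma}-o(1)\Big)\log^2\frac T\varepsilon. \tag{14}$$

*Step 4: the hidden reward.* Let $\chi(a)=(1-|a|^2)_+^2$, whose gradient is $8$-Lipschitz. For $y\in\mathcal Y$, define $J^y$ by subtracting from the running cost, on the reward interval of each cell,
$$6\kappa r^2(t-t_0)(t_0+1-t)\;\chi\Big(\frac{e^{t-t_0}x^{\rm cell}-y}r\Big),$$
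where $x^{\rm cell}\in\mathbb R^{2mk}$ is the state of that cell.

The $x$-gradient of this term is Lipschitz in $x$ with constant at most $12e^2\kappa<\gamma-\gamma_1$. Assumption 3 therefore holds with gain $\gamma$. All trajectories satisfy $|x|\le1$. On that ball, the term and its $x$-gradient are bounded and Lipschitz in $t$, uniformly in $r\le1$. The costates are bounded by contractivity of the adjoint. Thus Assumptions 1–2 hold, with $\ell$ depending only on $(k,\gamma,\eta)$.

Since $B=0$ on reward intervals, $e^{t-t_0}x^{\rm cell}(t)$ is constant there for every control. Steering each cell to $y$ by (13) gives
$$\inf J^y\le-n_0\kappa r^2=-2\varepsilon .$$

*Step 5: counting queries.* Say that a point $(t,x)$ *touches* $y$ if $t$ is in a reward interval and $|e^{t-t_0}x^{\rm cell}-y|\le r$. A control touches $y$ if some point of its trajectory does. The elements of $\mathcal Y$ are $3r$-separated. Hence a point touches at most one of them, and a control touches at most $n_0$.

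Consider an algorithm making at most $Q$ queries. Fix its random seed and run it on $J^0$. Its queries and its output together touch at most $(Q+1)n_0$ elements of $\mathcal Y$. For any other $y$, the run on $J^y$ is identical, and its output satisfies
$$J^y[u]=J^0[u]\ge0>\inf J^y+\varepsilon .$$
Averaging over the seed and a uniformly random $y$, the success probability is at most $(Q+1)n_0/|\mathcal Y|$. Therefore $Q+1\ge|\mathcal Y|/(2n_0)$. Since $n_0\le T/\varepsilon$, (14) and the choice of $\sigma$ complete the proof. ∎

## References

[1] C.-S. Chow and J. N. Tsitsiklis. The complexity of dynamic programming. *Journal of Complexity*, 5:466–488, 1989.

[2] F. L. Chernousko and A. A. Lyubushin. Method of successive approximations for solution of optimal control problems. *Optimal Control Applications and Methods*, 3:101–114, 1982.

[3] Q. Li, L. Chen, C. Tai, and W. E. Maximum principle based algorithms for deep learning. *Journal of Machine Learning Research*, 18(165):1–29, 2018.

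[4] Y. Feng and J. Lu. Mirror descent for deterministic optimal control. arXiv:2605.02653, 2026.

[5] K. D. Smith and F. Bullo. Contractivity of the method of successive approximations for optimal control. arXiv:2209.10046, 2022.

[6] B. Houska and B. Chachuat. Branch-and-lift algorithm for deterministic global optimization in nonlinear optimal control. *Journal of Optimization Theory and Applications*, 162:208–248, 2014.

[7] B. Houska and B. Chachuat. Global optimization in Hilbert space. *Mathematical Programming*, 173:221–249, 2019.

[8] L. Buşoniu, E. Páll, and R. Munos. Continuous-action planning for discounted infinite-horizon nonlinear optimal control with Lipschitz values. *Automatica*, 92:100–108, 2018.

[9] N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[10] Y. Pan, C. Hutter, and H. Bölcskei. Metric-entropy limits on the approximation of nonlinear dynamical systems. arXiv:2407.01250, 2024.

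[11] H. Amann and E. Zehnder. Nontrivial solutions for a class of nonresonance problems and applications to nonlinear differential equations. *Annali della Scuola Normale Superiore di Pisa*, 7:539–603, 1980.

[12] A. Azouani, E. Olson, and E. S. Titi. Continuous data assimilation using general interpolant observables. *Journal of Nonlinear Science*, 24:277–304, 2014.

[13] A. Agrachev, L. Rizzi, and P. Silveira. On conjugate times of LQ optimal control problems. arXiv:1311.2009, 2013.

[14] P. Collet and J.-P. Eckmann. Extensive properties of the complex Ginzburg–Landau equation. *Communications in Mathematical Physics*, 200:699–722, 1999.

[15] I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47:324–353, 1974.

[16] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
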